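# Composite maneuvers for station-keeping of libration point orbits under sparse measurements and thrust-scale errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the order of the thrust needed to recover an unstable orbit from a small deviation $\delta$. The state is measured exactly every $T_M$, and the thrust is multiplied by an unknown factor that is constant between measurements. Linear theory forbids stabilization once the growth factor $\Lambda$ over one interval exceeds a known threshold $\tau_1$. In a point-mass ephemeris model, $\tau_1$ is shown to be only the first term of an unbounded sequence. The terms are Chebyshev values for bounded errors and powers of $\tau_1$ for Gaussian errors at a fixed confidence level. If $\tau_{N-1}<\Lambda<\tau_N$, then the least peak deviation over all causal controllers is of order $\delta^{1/N}$. So are the least saturation threshold and the least fuel, among controllers that keep the deviation below $\delta^\alpha$, with $0<\alpha<1/N$. The result assumes a collision-free target, a regular linearization, and a non-degenerate gravity field. The last condition holds in the Earth-Moon-Sun model if the target passes within 65,000 km of the Moon during each measurement interval.

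## 1. Introduction

Libration point orbits are central to current plans for cislunar space, and many of them are unstable. A spacecraft on such an orbit must correct its path with an imperfect thruster, using measurements that may be days apart. Many strategies have been developed for this task [2]. Recent ones account for execution errors and missed thrust [3], minimize state uncertainty [4], or use polynomial expansions of the flow [5].

Nunes, Brás and Batista [1] proposed a backstepping law that cancels the gravitational acceleration error in a high-fidelity ephemeris model (HFEM). For continuous measurements and exact thrust, they prove exponential stability and give a sufficient saturation threshold that is asymptotically proportional to the initial deviation. Their simulations add navigation errors, a measurement interval $T_M$, and a thrust error proportional to the command. For one orbit, the yearly cost rises from about 9 to 76 m/s as $T_M$ goes from 2 to 8 days. This suggests a question that joins the two halves of their study. *Is there a measurement interval beyond which no controller can hold the orbit, and how does the necessary saturation threshold depend on that interval?*

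For linear plants, such a limit exists. It goes back to the uncertainty threshold principle [6]. Ranade and Sahai [7] computed it over all causal controllers for scalar plants with an unpredictable actuator gain. The critical growth factor per step is $1/\sigma$ for relative errors bounded by $\sigma$. For random errors and stability in probability, it is the exponential of their Shannon control capacity. Limits on the sampling interval are also known for plants with uncertain drift [8].

Nonlinear plants can behave differently. Composite pulses compensate for an unknown field amplitude in magnetic resonance [9], and their design reduces to polynomial approximation [10, 11]. Ensemble control extends the idea to other systems [12], including a unicycle with an unknown input scale [13]. Periodically updated open-loop inputs with Hölder dependence on the state are also a known stabilization device [14]. These ideas are borrowed here. To our knowledge, they have not been used to pass the limit of [7], nor has the least cost of doing so been identified.

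This paper answers the question for small deviations, under the assumptions of Section 2 and for a thrust-scale error that is constant between measurements. We show that:

*(i)* the nonlinear part of gravity allows stabilization however large the growth factor between measurements is;

*(ii)* strictly between the $(N-1)$-th and $N$-th terms of an explicit sequence of thresholds, thrust of order $\delta^{1/N}$ suffices to recover from a deviation $\delta$;

*(iii)* no controller that keeps the deviation below a positive power of $\delta$ can use thrust of smaller order.

The limit of [7] thus marks the end of proportional thrust, while station-keeping remains possible beyond it.

Section 2 sets up the dynamics and the error models. Section 3 treats the base law, the composite law, and the matching lower bound. Section 4 evaluates the thresholds and Section 5 concludes. Technical arguments are collected in the appendices.

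## 2. Dynamics

### 2.1. HFEM

Let $z=(z_1,z_2)\in\mathbb R^6$ be the position and velocity deviation from a natural target trajectory, in non-dimensional units. Let $w_j(t)$ be the position of the $j$-th body relative to the target, and $\mu_j$ its gravitational parameter. With $t_k=kT_M$ and $I_k=[t_k,t_{k+1}]$, the error dynamics of [1], with a thrust-scale factor $\kappa_k$ added, are

$$
\dot z_1=z_2,\qquad \dot z_2=f_a(t,z_1)+\kappa_k u(t),\qquad t\in I_k, \tag{1}
$$

where

$$
f_a(t,y)=\sum_{j=1}^P\mu_j\left(\frac{w_j-y}{\|w_j-y\|^3}-\frac{w_j}{\|w_j\|^3}\right)=\sum_{m\ge1}g_m(t,y).
$$

Here $g_m$ is the Taylor term of degree $m$ in $y$. By Laplace's equation, its components are homogeneous harmonic polynomials.

Write $g_1=G(t)y$, with $G$ symmetric. Let $\Phi(t,s)$ be the state-transition matrix of $\ddot y=G(t)y$, and set $\Phi_k=\Phi(t_{k+1},t_k)$ and $B=[\,0\;\;I\,]^T$. Let $S_m(t)$ be the mean of $g_m(t,y)g_m(t,y)^T$ over the unit sphere. Three assumptions are used.

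**(A1) Collision-free target.** On $[0,\infty)$, each $w_j$ is of class $C^2$ and is bounded together with its first two derivatives, and $\|w_j\|\ge r>0$.

**(A2) Regular unstable linearization.** There are real numbers $\lambda=\lambda_1\ge\dots\ge\lambda_6$, with $\lambda>0$, and real invertible matrices $L(t)$ such that

$$
\Phi(t,0)=L(t)\,\mathrm{diag}(e^{\lambda_1t},\dots,e^{\lambda_6t})\,L(0)^{-1}.
$$

Moreover, for each $\varepsilon>0$ and all $t\ge s\ge0$,

$$
\|L(t)^{\pm1}\|\le C_\varepsilon e^{\varepsilon t},\qquad \|\Phi(t,s)\|\le C_\varepsilon e^{(\lambda+\varepsilon)(t-s)}.
$$

**(A3) Non-degenerate field.** For each $m\ge2$, every $I_k$ contains an instant at which the smallest eigenvalue of $S_m$ exceeds a positive constant independent of $k$.

By Floquet theory, (A2) holds for every exponentially unstable periodic orbit, including those that are periodic in a rotating frame. For quasi-periodic $G$ with a positive Lyapunov exponent, it holds for almost every initial phase [15, 16]. Appendix A gives a simple test for (A3). A statement below involving an integer $N$ uses (A3) only for $m\le N$.

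The growth factor over one measurement interval is

$$
\Lambda=e^{\lambda T_M}>1 .
$$

### 2.2. Measurements and Thrust Errors

Write $x_k=z(t_k)$ and $z_0=z(0)$. A *controller* is any measurable rule that assigns to $x_0,\dots,x_k$ an integrable command $u$ on $I_k$. For $0<\sigma<1$, two error models are considered.

**(W)** The $\kappa_k$ are arbitrary numbers in $[1-\sigma,1+\sigma]$.

**(G)** The $\kappa_k$ are independent Gaussian variables with mean $1$ and variance $\sigma^2$, and a confidence level $\pi\in(0,1)$ is fixed.

A controller *guarantees* a set of properties from $z_0$ if they hold for every error sequence under (W), or hold jointly with probability at least $\pi$ under (G).

The thresholds are

$$
\tau_N=\begin{cases}\mathcal T_N(1/\sigma)=\cosh\big(N\operatorname{arcosh}(1/\sigma)\big)&\text{under (W)},\\[2pt] e^{NC_{\rm sh}}&\text{under (G)},\end{cases} \tag{2}
$$

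where $\mathcal T_N$ is the Chebyshev polynomial and

$$
C_{\rm sh}=\sup_{s\in\mathbb R}\mathbb E\big[-\ln|1-s\kappa_0|\big]
$$

is the control capacity of [7]. It is finite (Appendix D), and the choice $s=1$ gives $C_{\rm sh}\ge\ln(1/\sigma)+0.635$. In both models, $1=\tau_0<\tau_1<\cdots$ and $\tau_N\to\infty$.

Let $\mathcal P_N$ be the set of real polynomials $p$ of degree at most $N$ with $p(0)=1$. Chebyshev's extremal theorem [17] states that

$$
\min_{p\in\mathcal P_N}\ \max_{|\kappa-1|\le\sigma}|p(\kappa)|=\frac1{\mathcal T_N(1/\sigma)}, \tag{3}
$$

with the minimum attained by $\mathcal T_N((1-\kappa)/\sigma)/\mathcal T_N(1/\sigma)$.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on the target, $T_M$, the error model, and fixed design parameters. They never depend on $k$, $z_0$, or the error sequence.

### 2.3. Response over One Interval

The linear response to a command on $I_k$ is $\xi(t)=\int_{t_k}^t\Phi(t,s)Bu(s)\,ds$. Variation of constants gives

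$$
z(t)=\Phi(t,t_k)x_k+\kappa_k\xi(t)+\int_{t_k}^t\Phi(t,s)B\big[f_a(s,z_1)-G(s)z_1\big]ds. \tag{4}
$$

By (A1), each $y$-derivative of $f_a$ is bounded on $\|y\|\le r/2$, uniformly in $t$, and the bracket is $O(\|z_1\|^2)$.

Apply the implicit function theorem to Eq. (4) in $C(I_k,\mathbb R^6)$. It gives $R_1>0$, independent of $k$, such that whenever $\|x_k\|\le R_1$ and $\|\kappa_k\xi\|_\infty\le R_1$,

$$
x_{k+1}=F_k(x_k,\kappa_k\xi),\qquad \max_{I_k}\|z\|\le C\big(\|x_k\|+\|\kappa_k\xi\|_\infty\big). \tag{5}
$$

The maps $F_k(x,\zeta)$ are smooth, and their derivatives of each order are bounded uniformly in $k$. They vanish at the origin and have linear part $\Phi_kx+\zeta(t_{k+1})$.

## 3. Controller Formulation

Both stability proofs use the same Lyapunov function. Given $\bar\Lambda>\Lambda$, define the norms

$$
V_k(x)=\sup_{i\ge0}\bar\Lambda^{-i}\|\Phi(t_{k+i},t_k)x\|.
$$

By (A2), there is a constant $\rho$ such that

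$$
\|x\|\le V_k(x)\le\rho\|x\|,\qquad V_{k+1}(\Phi_kx)\le\bar\Lambda V_k(x). \tag{6}
$$

### 3.1. Base Control Law

In the sampled implementation of [1], a prediction $\hat z$ is propagated from $\hat z(t_k)=x_k$ with nominal thrust. The command is

$$
u=-(I+K_2K_1)\hat z_1-(K_1+K_2)\hat z_2-f_a(t,\hat z_1). \tag{7}
$$

As a baseline, we verify that this law reaches the first threshold.

**Proposition 3.1.** *Assume (A1), (A2), model (W), and $\Lambda<\tau_1=1/\sigma$. Let $K_1=K_2=k_1I$, with $k_1$ sufficiently large. Then, for some $\theta>0$ and all small $z_0$, the law in Eq. (7) guarantees $\|z(t)\|+\|u(t)\|\le Ce^{-\theta t}\|z_0\|$.*

*Proof.* The prediction obeys a linear equation $\dot{\hat z}=A_c\hat z$ with $(A_c+k_1I)^2=-I$. Hence

$$
\Psi:=e^{A_cT_M}=e^{-k_1T_M}\big[I\cos T_M+(A_c+k_1I)\sin T_M\big]
$$

tends to zero as $k_1\to\infty$.

For fixed $k_1$, the command is $O(\|x_k\|)$. Applying Eq. (5) to the prediction gives $\xi(t_{k+1})=(\Psi-\Phi_k)x_k+O(\|x_k\|^2)$. Therefore

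$$
x_{k+1}=\big[(1-\kappa_k)\Phi_k+\kappa_k\Psi\big]x_k+O(\|x_k\|^2),
$$

and

$$
V_{k+1}(x_{k+1})\le\big(\sigma\bar\Lambda+2\rho\|\Psi\|+C\|x_k\|\big)V_k(x_k).
$$

Choose $\bar\Lambda<1/\sigma$, then $k_1$ large, and then $z_0$ small. The factor stays below a constant less than one, and Eq. (5) bounds the motion between measurements. ∎

### 3.2. Control Law with Composite Maneuvers

The base law leaves essentially the fraction $1-\kappa_k$ of the free deviation $\Phi_kx_k$. We now replace this fraction by $p(\kappa_k)$, for any $p\in\mathcal P_N$, without knowing $\kappa_k$.

Call a $C^2$ curve $y:I_k\to\mathbb R^3$ with $y(t_k)=\dot y(t_k)=0$ an *excursion*. The command $u=\ddot y-Gy$ has linear response $\xi=(y,\dot y)$. Define $X_m(y)\in\mathbb R^6$ by the expansion

$$
F_k(0,\epsilon\xi)=\sum_{m=1}^N\epsilon^mX_m(y)+O(|\epsilon|^{N+1}). \tag{8}
$$

**Proposition 3.2.** *Assume (A1) and (A3), and let $N\ge1$. There are $\eta,C>0$ with the following property. For each $k$ and each $v=(v_1,\dots,v_N)\in\mathbb R^{6N}$ with $\|v\|\le\eta$, there is an excursion $y^v$, continuous in $v$ in the $C^2$ norm, such that*

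$$
\|y^v\|_{C^2}\le C,\qquad X_m(y^v)=v_m\quad(m=1,\dots,N).
$$

The proof is given in Appendix B and rests on Newton's shell theorem. A spacecraft that moves quickly and evenly over a sphere feels, on average, the gravity at its center, whatever the radius. Deforming the sphere by a harmonic of degree $m$ adds a mean force proportional to the $m$-th power of the radius, and hence to $\kappa_k^m$.

Linearizing about a nontrivial loop and expanding in the input amplitude are instances of Coron's return and power series methods [18]. The use of multipole moments to alter an orbit recalls Beletsky's gravity flyer [19].

**Corollary 3.1** (of Proposition 3.2). *Let $p\in\mathcal P_N$. There are $\epsilon_0>0$ and commands $u_k(\cdot\,;x)$, continuous in $t$ and in small $x$, with $\|u_k\|_\infty\le C\|x\|^{1/N}$ and the following property. If $(1+|\kappa_k|)\|x_k\|^{1/N}\le\epsilon_0$, then the command $u_k(\cdot\,;x_k)$ gives $\max_{I_k}\|z\|\le C(1+|\kappa_k|)\|x_k\|^{1/N}$ and*

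$$
\|x_{k+1}-p(\kappa_k)\Phi_kx_k\|\le C(1+|\kappa_k|)^{N+1}\|x_k\|^{1+1/N}. \tag{9}
$$

*Proof.* Write $p(\kappa)=1+\sum_{m=1}^Na_m\kappa^m$. Put $u_k(\cdot\,;0)=0$ and, for $x\ne0$,

$$
\epsilon=(C_0\|x\|)^{1/N},\qquad v_m=a_m\epsilon^{-m}\Phi_kx,\qquad u_k(\cdot\,;x)=\epsilon(\ddot y^v-Gy^v). \tag{10}
$$

Since $\|v_m\|\le|a_m|\,\|\Phi_k\|\,\epsilon^{N-m}/C_0$, a large $C_0$ ensures $\|v\|\le\eta$ whenever $\epsilon\le1$. The bounds on $u_k$ and $z$ follow from Proposition 3.2 and Eq. (5).

With $\xi=(y^v,\dot y^v)$, Eq. (8) gives

$$
F_k(0,\kappa\epsilon\xi)=(p(\kappa)-1)\Phi_kx+O(|\kappa\epsilon|^{N+1}).
$$

Also,

$$
F_k(x,\zeta)=F_k(0,\zeta)+\Phi_kx+O\big(\|x\|^2+\|x\|\,\|\zeta\|_\infty\big).
$$

Together, these prove Eq. (9). ∎

The *composite law* applies Eq. (10) with $x=x_k$ at each measurement. It commands no thrust if $x_k$ is outside the domain of that formula.

**Proposition 3.3.** *Assume (A1)–(A3), either error model, and $\Lambda<\tau_N$. There are $p\in\mathcal P_N$ and $\theta>0$ such that, from every sufficiently small $z_0$, the composite law guarantees, for all $k$ and $t$,*

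$$
\|x_k\|\le Ce^{-\theta t_k}\|z_0\|,\qquad \|z(t)\|+\|u(t)\|\le Ce^{-\theta t/N}\|z_0\|^{1/N}. \tag{11}
$$

*Proof.* We first find $p$, $\bar\Lambda>\Lambda$, $\varepsilon>0$, $\vartheta\in(0,1)$, and $Y$ such that

$$
\prod_{i<k}\big(\bar\Lambda|p(\kappa_i)|+\varepsilon\big)\le Y\vartheta^k,\qquad 1+|\kappa_k|\le Y(k+1)\qquad\text{for all }k. \tag{12}
$$

This must hold always under (W), and with probability at least $\pi$ under (G).

Under (W), take the minimizer in Eq. (3), $\bar\Lambda<\tau_N$, a small $\varepsilon$, and $Y=3$.

Under (G), choose $s$ and $\bar\Lambda$ with $\ln\bar\Lambda+N\,\mathbb E\ln|1-s\kappa_0|<0$, and take $p(\kappa)=(1-s\kappa)^N$. By monotone convergence, there are $\varepsilon>0$ and $\vartheta<1$ with

$$
\mathbb E\ln\big(\bar\Lambda|p(\kappa_0)|+\varepsilon\big)<\ln\vartheta.
$$

The strong law of large numbers shows that Eq. (12) holds almost surely with a finite random $Y$. A large deterministic $Y$ therefore gives probability at least $\pi$.

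Now fix an error sequence satisfying Eq. (12), and write $V_k=V_k(x_k)$. Whenever Corollary 3.1 applies, Eqs. (6) and (9) yield

$$
V_{k+1}\le\Big[\bar\Lambda|p(\kappa_k)|+C(1+|\kappa_k|)^{N+1}V_k^{1/N}\Big]V_k.
$$

The sequence $(k+1)^{N+1}\vartheta^{k/N}$ is bounded. Thus, for small $z_0$, the inequality $V_k\le Y\vartheta^kV_0$ implies both that the corollary applies and that the second term in brackets is at most $\varepsilon$. By induction,

$$
V_k\le V_0\prod_{i<k}\big(\bar\Lambda|p(\kappa_i)|+\varepsilon\big)\le Y\vartheta^kV_0
$$

for all $k$. Corollary 3.1 then gives Eq. (11) for any $0<\theta<-(\ln\vartheta)/T_M$. ∎

Under (W), the law also tolerates small navigation errors. Since $F_k$ is Lipschitz in $x$, a measurement error of size at most $\nu$ changes the one-step estimate to $V_{k+1}\le\vartheta V_k+C\nu$. Hence $\limsup_k\|x_k\|\le C\nu$.

### 3.3. Minimum Saturation Threshold

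The bounds in Eq. (11) are much larger than $\|z_0\|$ when $N>1$. The next statement shows that this is unavoidable. It involves the command only through its integral, so it also covers arbitrarily short burns.

**Proposition 3.4.** *Assume (A1), (A2), and either error model. Let $N,\ell\ge1$ be integers, with $\Lambda>\tau_{N-1}$. There are a unit vector $e_0$ and constants $C,R_0>0$ with the following property. Let $0<R\le R_0$ and $0<U\le\infty$, and suppose that some controller guarantees, from $z_0=\delta e_0$ with $\delta>0$,*

$$
\|z(t)\|\le R\ \text{ for all }t,\qquad \int_{I_k}\|u\|\,dt\le U\ \text{ for all }k. \tag{13}
$$

*Then*

$$
\delta\le C\big(\min(R,U)^N+R^{\ell}\big). \tag{14}
$$

*Proof.* Write $\Delta=\min(R,U)^N+R^\ell$, and call a run *successful* if it satisfies Eq. (13). Appendix C constructs real polynomials $h_k$ on $\mathbb R^6$, of degree at most $\ell$, such that:

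- $h_k(0)=0$ and $\nabla h_0(0)\ne0$;
- $h_k$ is the Taylor polynomial of degree $\ell$ of $h_{k+1}(F_k(\cdot,0))$;
- the largest modulus $H_k$ of a coefficient of $h_k$ satisfies $H_k\le C_\varepsilon e^{\varepsilon k}\Lambda^{-k}$ for every $\varepsilon>0$.

Take $e_0$ along $\nabla h_0(0)$. On a successful run, $h_k(x_k)$ decays essentially like $\Lambda^{-k}$. We show that a small command cannot produce such a decay.

*One interval.* Let $\xi_k$ be the linear response to the command on $I_k$. If $\|x_k\|\le R$ and $h_k(x_k)\ne0$, let $\sum_{i<N}a_i\kappa^i$ be the Taylor polynomial at $\kappa=0$ of $h_{k+1}(F_k(x_k,\kappa\xi_k))$, and set

$$
p_k(\kappa)=1+\sum_{i=1}^{N-1}\frac{a_i}{h_k(x_k)}\kappa^i.
$$

In all other cases, set $p_k=1$. Then $p_k\in\mathcal P_{N-1}$, and $p_k$ depends only on $\kappa_0,\dots,\kappa_{k-1}$.

On a successful run, Eq. (4) gives $\|\kappa_k\xi_k\|_\infty\le CR$, so Eq. (5) applies if $R_0$ is small. We also have $\|\kappa_k\xi_k\|_\infty\le C|\kappa_k|U$. When $h_k(x_k)\ne0$, Taylor's theorem gives

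$$
h_{k+1}(x_{k+1})=\sum_{i<N}a_i\kappa_k^i+O\big(H_{k+1}\|\kappa_k\xi_k\|_\infty^N\big),\qquad a_0=h_k(x_k)+O(H_{k+1}R^{\ell+1}).
$$

Consequently,

$$
|p_k(\kappa_k)|\,|h_k(x_k)|\le|h_{k+1}(x_{k+1})|+CH_{k+1}(1+|\kappa_k|)^N\Delta. \tag{15}
$$

This inequality is trivial when $h_k(x_k)=0$.

*An unfavorable run.* Fix $\Lambda'\in(\tau_{N-1},\Lambda)$ and put $\Pi_k=\prod_{i<k}|p_i(\kappa_i)|$. We claim that, for a constant $Y$ independent of the controller, some successful run satisfies

$$
\Pi_k\ge Y^{-1}(\Lambda')^{-k},\qquad 1+|\kappa_k|\le Y(k+1)\qquad\text{for all }k. \tag{16}
$$

Under (W), every run is successful. By Eq. (3), each $\kappa_k$ can be chosen in turn so that $|p_k(\kappa_k)|\ge1/\tau_{N-1}$.

Under (G), Appendix D gives a $Y$ for which Eq. (16) has probability greater than $1-\pi$. This event must meet the event of success.

*Summation.* On this run, divide Eq. (15) by $\Pi_{k+1}$ and sum over $k<n$:

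$$
|h_0(z_0)|\le CH_n(\Lambda')^n+C\Delta\sum_{k\ge1}k^NH_k(\Lambda')^k.
$$

Since $\Lambda'<\Lambda$, the series converges and the first term tends to zero. Finally, $\delta\le R_0$, so $|h_0(\delta e_0)|\ge\delta/C$ if $R_0$ is small. ∎

**Corollary 3.2** (of Proposition 3.4). *Under (A1) and (A2), if $\Lambda>\tau_1$, then no controller guarantees $\sup_t\|z(t)\|\le C\|z_0\|$ from all small $z_0$, even with unlimited thrust.*

*Proof.* Taking $N=\ell=2$ and $U=\infty$ would give $\delta\le C\delta^2$ for all small $\delta$. ∎

In particular, no choice of gains or relief factor extends the exponential estimate of [1] beyond $\tau_1$. Under (W), the threshold in Proposition 3.1 is therefore optimal for estimates of that form.

We can now state the main result. Given $\alpha>0$, say that a controller *recovers from size $\delta$* if, from every $\|z_0\|\le\delta$, it guarantees

$$
\sup_t\|z(t)\|\le\delta^\alpha\qquad\text{and}\qquad z(t)\to0.
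$$

Define three infima over all controllers:

- $u_{\rm sat,min}(\delta)$, of the bounds on $\sup_t\|u(t)\|$ that can be guaranteed together with recovery;
- $E_{v,\min}(\delta)$, of the bounds on $\int_0^\infty\|u\|\,dt$ that can be guaranteed together with recovery;
- $R_{\min}(\delta)$, of the bounds on $\sup_t\|z(t)\|$ that can be guaranteed from every $\|z_0\|\le\delta$, with no other requirement.

**Proposition 3.5.** *Assume (A1)–(A3) and either error model. Suppose that*

$$
\tau_{N-1}<e^{\lambda T_M}<\tau_N,
$$

*and let $0<\alpha<1/N$. Then, for all sufficiently small $\delta$, each of $u_{\rm sat,min}(\delta)$, $E_{v,\min}(\delta)$, and $R_{\min}(\delta)$ lies between $C^{-1}\delta^{1/N}$ and $C\delta^{1/N}$. The composite law attains all three orders at once.*

*Proof.* The upper bounds follow from Eq. (11), because $C\delta^{1/N}\le\delta^\alpha$ for small $\delta$.

For the first two lower bounds, apply Proposition 3.4 with $R=\delta^\alpha$ and $\ell>1/\alpha$. Since $R^\ell=o(\delta)$, it gives $U\ge C^{-1}\delta^{1/N}$. One may take $U=T_Mu_{\rm sat}$ in the first case and the total fuel bound in the second.

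For the third lower bound, take $U=\infty$ and $\ell=N$. ∎

Under (G), the integer in Proposition 3.5 is $N=\lceil\lambda T_M/C_{\rm sh}\rceil$, whatever the confidence level. In other words, allowing thrust of order $\delta^{1/N}$ multiplies the control capacity by exactly $N$.

## 4. Numerical Illustration

The exponent changes at the measurement intervals $T_M=\lambda^{-1}\ln\tau_N$. Table 1 evaluates these for an unstable multiplier of $10^3$ per 15 days. This is an illustrative value, of the order found for small Earth-Moon $L_2$ halo orbits. The entries come from Eq. (2), and no simulation is involved.

**Table 1.** Upper end, in days, of the range of $T_M$ for each order of thrust. The last row uses the lower bound on $C_{\rm sh}$ from Section 2.2.

| Error model | Order $\delta$ | Order $\delta^{1/2}$ | Order $\delta^{1/3}$ |
|---|---|---|---|
| (W), $\sigma=6\%$ | 6.1 | 13.7 | 21.3 |
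| (W), $\sigma=2\%$ | 8.5 | 18.5 | 28.5 |
| (G), $\sigma=2\%$ | 9.9 | 19.7 | 29.6 |

For errors of a few percent, the first transition occurs near half a revolution, which is comparable to the longest interval tested in [1]. It does not explain the costs reported there, which those authors attribute mainly to navigation errors accumulating between measurements. It identifies a further obstacle that would remain with perfect navigation.

Crossing a threshold is expensive. Passing the first one raises the necessary thrust by a factor of order $\delta^{-1/2}$, and Proposition 3.4 shows that this loss is not specific to the composite law. For mission design, $\lambda^{-1}\ln\tau_1$ is thus the interval below which measurements should be scheduled.

## 5. Conclusions

For collision-free targets with a regular linearization and a non-degenerate gravity field, a thrust-scale error that is constant between measurements places no upper limit on the measurement interval for local stabilization. It does impose a sequence of transitions. At each one, the least thrust, fuel, and peak deviation, as defined in Section 3.3, pass from order $\delta^{1/N}$ to order $\delta^{1/(N+1)}$. For bounded errors, backstepping attains the optimal order before the first transition. Beyond it, recovery relies on the nonlinear gravity terms that backstepping cancels.

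The results are asymptotic in $\delta$, and their constants have not been optimized. At $\Lambda=\tau_N$, the proofs place the order only between $\delta^{1/N}$ and $\delta^{1/(N+1)}$. The lower bounds on thrust and fuel allow a tube whose radius is an arbitrarily small positive power of $\delta$, but they do not cover a tube of fixed radius. Pointing errors, scale errors that vary within an interval, and a minimum thrust level are not modeled. Whether composite maneuvers can compensate for pointing errors is a natural next question.

## Appendix A. Non-degeneracy of the Gravity Field

Let $d_j=\|w_j\|$ and $n_j=w_j/d_j$. We show that, under (A1), assumption (A3) holds if each $I_k$ contains an instant at which a nearest body, indexed by $*$, satisfies

$$
\frac{\mu_*}{d_*^4}\ge4\sum_{j\ne*}\frac{\mu_j}{d_j^4}. \tag{A.1}
$$

The Legendre expansion of the potential gives $g_m=\sum_j\mu_jd_j^{-m-2}\nabla_yZ_{m+1}(n_j,y)$. Up to a positive factor depending only on $m$,

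$$
Z_{m+1}(n,y)=(n\cdot y)^{m+1}-\frac{m(m+1)}{2(2m+1)}(y\cdot y)(n\cdot y)^{m-1}+\cdots,
$$

where the omitted terms are divisible by $(y\cdot y)^2$. Extend the dot product bilinearly to complex vectors. If $y\cdot y=0$, then $a\cdot\nabla_y Z_{m+1}(n,y)$ is a fixed positive multiple of

$$
(n\cdot a)(n\cdot y)^m-\frac m{2m+1}(a\cdot y)(n\cdot y)^{m-1}. \tag{A.2}
$$

Given a real unit vector $a$, write $a=n_*\cos\phi+n_\perp\sin\phi$, with $n_\perp$ a unit vector orthogonal to $n_*$. Take $y=n_*+\mathrm i\,n_\perp$.

For $n=n_*$, expression (A.2) equals $((m+1)\cos\phi-\mathrm i\,m\sin\phi)/(2m+1)$, whose modulus is at least $m/(2m+1)$. For any other unit vector $n$, we have $|n\cdot y|\le1$, so for $m\ge2$ the modulus is at most

$$
\frac{3m+1}{2m+1}\le\frac72\,\frac m{2m+1}.
$$

Since $d_*\le d_j$, Eq. (A.1) remains true when the exponent $4$ is replaced by $m+2$. The other bodies therefore cancel at most $7/8$ of the lower bound for the dominant term. Thus $|a\cdot g_m(t,y)|$ is bounded below, uniformly in $a$ and $k$.

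We have $\|y\|=\sqrt2$, and all norms on homogeneous polynomials of degree $m$ are equivalent. Hence $a^TS_m(t)a$ is also bounded below, which is (A3).

Within 65,000 km of the Moon, the Earth is at least 291,000 km away. The ratio of the lunar to the terrestrial term in Eq. (A.1) is then at least $0.0123\,(291/65)^4>4.9$. The solar term is below $10^{-5}$ times the bound on the terrestrial term, so Eq. (A.1) holds.

## Appendix B. Construction of the Excursions

We prove Proposition 3.2. Shift time so that $I_k=[0,T]$, with $T=T_M$. By (A1), the coefficients of each $g_m$ and their first two time derivatives are bounded uniformly in $k$.

Substitute $z_1=\sum_m\epsilon^my_m$ into Eq. (1), with $\epsilon$ in place of $\kappa_k$. This gives $y_1=y$ and $X_m=(y_m,\dot y_m)(T)$, where, for $m\ge2$,

$$
\ddot y_m=Gy_m+Q_m(t;y_1,\dots,y_{m-1}),\qquad y_m(0)=\dot y_m(0)=0. \tag{B.1}
$$

Here $Q_m$ is the coefficient of $\epsilon^m$ in $\sum_{i=2}^mg_i\big(t,\sum_{j<m}\epsilon^jy_j\big)$. For bounded arguments,

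$$
Q_m=g_m(t,y_1)+\sum_{i=2}^{m-1}Dg_{m-i+1}(t,y_1)\,y_i+O\Big(\sum_{i=2}^{m-1}\|y_i\|^2\Big). \tag{B.2}
$$

**Step 1: a loop with spherical moments.** Choose finitely many unit vectors $\nu_l$ and weights $\omega_l>0$ such that $\sum_l\omega_lh(\nu_l)$ is the spherical mean of $h$, for every polynomial $h$ of degree at most $2N$. Gauss-Legendre nodes in height combined with equally spaced longitudes provide such a rule.

Fix a nonzero function $\varphi\ge0$ in $C_c^\infty(0,1)$, and put $\varphi_m=\int_0^1\varphi^m>0$. Divide $[0,1]$ into intervals $[s_l,s_l+\omega_l]$, and define on each of them

$$
\gamma(s)=\varphi\big((s-s_l)/\omega_l\big)\,\nu_l.
$$

Extend $\gamma$ to a smooth function of period one, and let $\langle\cdot\rangle$ denote the average over $s$.

If $h$ is a homogeneous polynomial of degree $1\le m\le2N$, then $\langle h(\gamma)\rangle$ is $\varphi_m$ times its spherical mean. Spherical harmonics of different degrees are orthogonal. Hence, for $2\le i,m\le N$,

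$$
\langle g_m(t,\gamma)\rangle=0,\qquad \langle Dg_m(t,\gamma)\rangle=0,\qquad \langle g_m(t,\gamma)g_i(t,\gamma)^T\rangle=\delta_{mi}\,\varphi_{2m}S_m(t). \tag{B.3}
$$

**Step 2: a family of excursions.** Let $c=(c_1,\dots,c_N)\in\mathbb R^{6N}$, with $\|c\|\le1$. Let $q$ be the cubic with $(q,\dot q)(0)=0$ and $(q,\dot q)(T)=c_1$. Put

$$
\chi(t)=t^2(T-t)^2,\qquad b_m(t)=B^T\Phi(T,t)^Tc_m.
$$

The adjoint equation gives $\Phi(T,t)^Tc_m=(-\dot b_m,b_m)$ and $\ddot b_m=Gb_m$. For a frequency $n\ge1$, define

$$
\mathcal Y_c(t,s)=q(t)+\chi(t)\Big[1+\sum_{i=2}^Ng_i(t,\gamma(s))^Tb_i(t)\Big]\gamma(s),\qquad y(t)=\mathcal Y_c(t,nt).
$$

This is an excursion with $X_1=c_1$ and $\|y\|_{C^2}\le Cn^2$. It is affine in $c$, so $X=(X_1,\dots,X_N)$ is a polynomial in $c$ of degree at most $N$. Until $n$ is fixed in Step 6, all constants are independent of $n$.

**Step 3: averaging.** For $m\ge2$, define $\bar y_m$ recursively, with zero initial data, by

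$$
\ddot{\bar y}_m=G\bar y_m+\big\langle Q_m(t;\mathcal Y_c(t,\cdot),\bar y_2,\dots,\bar y_{m-1})\big\rangle.
$$

These functions are bounded in $C^2$, uniformly in $k$ and $c$. We claim that $\|y_m-\bar y_m\|_{C^1}\le C/n$.

Assume this for lower indices. Replacing $y_2,\dots,y_{m-1}$ by $\bar y_2,\dots,\bar y_{m-1}$ in Eq. (B.1) changes the forcing by $O(1/n)$. By variation of constants, the remaining error has the form $\int_0^tf(t',nt')\,dt'$. Here $f(t',s)$ has period one and zero mean in $s$, and both $f$ and $\partial_{t'}f$ are uniformly bounded.

The primitive $\tilde f(t',s)=\int_0^sf(t',s')\,ds'$ and its $t'$-derivative are therefore bounded. Since

$$
n\,f(t',nt')=\frac{d}{dt'}\big[\tilde f(t',nt')\big]-(\partial_{t'}\tilde f)(t',nt'),
$$

the integral is $O(1/n)$. This proves the claim.

**Step 4: the averaged response.** Expand about $\mathcal Y_0=\chi\gamma$. By Eq. (B.3) and Euler's identity $Dg_m(t,y)y=mg_m(t,y)$, for $2\le m\le N$,

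$$
\langle g_m(t,\mathcal Y_c)\rangle=m\varphi_{2m}\chi^mS_mb_m+O(\|c\|^2),\qquad \langle Dg_m(t,\mathcal Y_c)\rangle=O(\|c\|).
$$

Induction using Eq. (B.2) gives $\bar y_m=O(\|c\|)$. It also shows that every term of Eq. (B.2) after the first has average $O(\|c\|^2)$. Together with Step 3, this yields

$$
X_m=W_mc_m+O(\|c\|^2+1/n), \tag{B.4}
$$

where

$$
W_m=m\varphi_{2m}\int_0^T\chi^m\,\Phi(T,t)BS_mB^T\Phi(T,t)^T\,dt.
$$

**Step 5: uniform invertibility.** The matrix $S_m$ is positive semidefinite and uniformly Lipschitz in $t$. By (A3), there is an interval $J\subset(0,T)$, whose length does not depend on $k$, on which $\chi^mS_m\succeq C^{-1}I$. Thus

$$
c_m^TW_mc_m\ge C^{-1}\|b_m\|_{L^2(J)}^2.
$$

The standard interpolation inequality and $\ddot b_m=Gb_m$ give

$$
\|\dot b_m\|_{L^2(J)}\le C\big(\|b_m\|_{L^2(J)}+\|\ddot b_m\|_{L^2(J)}\big)\le C\|b_m\|_{L^2(J)}.
$$

Also, $\|(-\dot b_m,b_m)\|=\|\Phi(T,t)^Tc_m\|\ge C^{-1}\|c_m\|$ at every $t\in[0,T]$. It follows that $W_m\succeq C^{-1}I$.

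**Step 6: exact solution.** Let $W=\mathrm{diag}(I,W_2,\dots,W_N)$ and $\mathcal R(c)=X-Wc$. For $0<a\le1$, choose $n=a^{-2}$. By Eq. (B.4), $\|\mathcal R\|\le Ca^2$ on the ball $\|c\|\le a$.

Since $\mathcal R$ is a polynomial of degree at most $N$, rescaling to the unit ball and equivalence of norms give $\|D\mathcal R\|\le Ca$ on the same ball.

Fix $a$ small and put $\eta=a/(2\sup_k\|W^{-1}\|)$. For $\|v\|\le\eta$, the map

$$
c\mapsto W^{-1}\big(v-\mathcal R(c)\big)
$$

is a contraction of that ball into itself. Its fixed point is Lipschitz in $v$ and satisfies $X=v$. The frequency $n$ is now fixed independently of $k$ and $v$, which gives the $C^2$ bound. ∎

## Appendix C. Approximate Invariants of the Free Motion

We construct the polynomials $h_k$ used in Proposition 3.4, by a coefficient recursion of the kind used in Lyapunov's first method. Call a sequence *tempered* if it is $O(e^{\varepsilon k})$ for every $\varepsilon>0$. Sums and products of tempered sequences are tempered.

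Define

$$
\tilde F_k(\zeta)=L(t_{k+1})^{-1}F_k(L(t_k)\zeta,0),\qquad \zeta\in\mathbb R^6.
$$

By (A2), these maps have tempered Taylor coefficients. Their linear part is $\mathrm{diag}(\Lambda_1,\dots,\Lambda_6)$, where $\Lambda_i=e^{\lambda_iT_M}$ and $\Lambda_1=\Lambda$.

We seek

$$
\tilde h_k(\zeta)=\Lambda^{-k}\Big(\zeta_1+\sum_{2\le|a|\le\ell}\eta_{k,a}\zeta^a\Big),
$$

with tempered coefficients $\eta_{k,a}$, such that $\tilde h_k$ and $\tilde h_{k+1}\circ\tilde F_k$ agree up to degree $\ell$. The linear terms already agree. For a multi-index $a$ with $|a|\ge2$, the condition is

$$
\eta_{k,a}=\varrho_a\,\eta_{k+1,a}+s_{k,a},\qquad \varrho_a=\Lambda^{-1}\prod_i\Lambda_i^{a_i}>0.
$$

Here $s_{k,a}$ is a fixed polynomial in the Taylor coefficients of $\tilde F_k$ and in the $\eta_{k+1,a'}$ with $|a'|<|a|$. By induction on $|a|$, it is tempered. A tempered solution is

$$
\eta_{k,a}=\begin{cases}\displaystyle\sum_{i\ge k}\varrho_a^{\,i-k}s_{i,a},&\varrho_a<1,\\[10pt] \displaystyle-\sum_{0\le i<k}\varrho_a^{\,i-k}s_{i,a},&\varrho_a\ge1.\end{cases}
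$$

The polynomials $h_k(x)=\tilde h_k(L(t_k)^{-1}x)$ have the three required properties. No non-resonance condition is needed. ∎

## Appendix D. Addendum on Gaussian Errors

We show that Eq. (16) holds with probability arbitrarily close to one when $Y$ is large, uniformly over controllers.

Let $\kappa$ have the Gaussian density $f$. The first estimate follows [7, Lemma 3.7]. For $s\ne0$ and $0<x\le1/2$, the set $\{|1-s\kappa|\le x\}$ is an interval of length $2x/|s|$ on which $|\kappa|\ge1/(2|s|)$. Its probability is therefore at most $4x\sup_\kappa|\kappa|f(\kappa)$.

With $\Xi_s=-\ln|1-s\kappa|$, it follows that $\sup_s\mathbb E\,e^{\Xi_s/2}<\infty$. In particular, $C_{\rm sh}<\infty$. Since $f$ is bounded, we also have

$$
\mathbb E\,e^{\Xi_s/2}=|s|^{-1/2}\,\mathbb E|\kappa-1/s|^{-1/2}\le1
$$

when $|s|$ exceeds some $s_0$.

Let $0<\beta\le1/4$. For $|s|>s_0$, Jensen's inequality gives $\mathbb E\,e^{\beta\Xi_s}\le1$. For $|s|\le s_0$, use

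$$
e^{\beta\Xi_s}\le1+\beta\Xi_s+\tfrac12\beta^2\,\Xi_s^2\max(1,e^{\Xi_s/4}).
$$

The coefficient of $\beta^2$ has uniformly bounded expectation, by the exponential moment above and the bound $\Xi_s\ge-\ln(1+s_0|\kappa|)$. Hence

$$
\sup_{s\in\mathbb R}\mathbb E|1-s\kappa|^{-\beta}\le e^{\beta C_{\rm sh}+C\beta^2}. \tag{D.1}
$$

If $N=1$, then $\Pi_k=1$. Otherwise, put $n=N-1$. Each $p\in\mathcal P_n$ factors as $\prod_{i=1}^n(1-s_i\kappa)$ with $s_i\in\mathbb C$, and $|1-s_i\kappa|\ge|1-(\operatorname{Re}s_i)\kappa|$ for real $\kappa$. Since $\ln\Lambda'>nC_{\rm sh}$, Hölder's inequality and Eq. (D.1) give, for a small fixed $\beta$,

$$
\mathbb E|p(\kappa)|^{-\beta/n}\le e^{\beta C_{\rm sh}+C\beta^2}\le(\Lambda')^{\beta/n}\qquad\text{for all }p\in\mathcal P_n.
$$

The polynomial $p_k$ depends only on earlier errors. Thus $\big((\Lambda')^k\Pi_k\big)^{-\beta/n}$ is a nonnegative supermartingale with initial value one. By the maximal inequality, the first condition in Eq. (16) fails with probability at most $Y^{-\beta/n}$.

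The second condition fails with probability at most

$$
\sum_{k\ge0}\frac{\mathbb E(1+|\kappa|)^2}{Y^2(k+1)^2}\le CY^{-2}.
$$

Both bounds tend to zero as $Y\to\infty$. ∎
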